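# THE BERNSTEIN–VON MISES THEOREM FOR NON-REGULAR CURVE ESTIMATION AND THE SUPPORT OF AN EMISSION IMAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ideal emission tomography no photons are recorded on lines that miss the tracer. If the outline of the tracer is an unknown curve, the model has infinite Fisher information and a growing number of parameters.

We first prove a general Bernstein–von Mises theorem that needs no differentiability. It covers one-dimensional chains of log-concave location experiments satisfying a moment bound and a continuity condition. Under a flat prior, every linear functional without a dominant coefficient has an asymptotically Gaussian posterior.

We apply it to planar Poisson tomography with exposure $T$ and no background. The outline has positive curvature and Hölder smoothness $\beta>20/3$, and the concentration is an unknown positive $C^{12}$ function. The outline has a spline prior with $K$ coefficients, where $T^{2/(3\beta)}\ll K\le T^\kappa$ and $\kappa<1/10$. Under conditions on the priors, the posteriors of the perimeter and the area are asymptotically Gaussian on the scale $K^{1/6}T^{-2/3}$, and credible intervals have nominal limiting coverage. The posterior of the concentration behaves as if the outline were known. For $\beta\ge3$ we also show that the minimax rate for these functionals is $T^{-(2\beta+1)/(3\beta+2)}$, up to a logarithmic factor. This is slightly faster than the posterior rate.

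*Keywords and phrases:* Bayesian inference, emission tomography, log-concavity, non-regular model, Pitman estimator, support boundary.

## 1. Introduction

Bochkina and Green (2012, 2014) showed that zero counts change the asymptotics of Bayesian emission tomography. On a fixed pixel grid, the posterior splits into a Gaussian part and a non-regular part, and the second contracts faster. They asked what happens under unlimited refinement of the resolution when the true image belongs to a smoothness class.

At unlimited resolution, the zero set of the image is bounded by an unknown curve, and the zero counts carry information about that curve. We find the limiting posterior of its linear functionals and of the area it encloses. The main step is a theorem about non-regular curve estimation in general.

### 1.1. *Non-regular models in fixed and growing dimension*

Ibragimov and Has'minskii (1981) treated densities with jumps and power singularities. In fixed dimension these give fast rates and non-Gaussian posteriors; see also Ghosal *et al.* (1995) and Chernozhukov and Hong (2004). Brunel (2026) studies log-concave posteriors in fixed dimension, including boundary cases.

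The closest work in growing dimension is that of Reiß and Schmidt-Hieber (2020). They observe directly a Poisson process whose intensity jumps at an unknown boundary. For piecewise constant boundaries and priors they find an explicit limiting shape of the posterior, and from it the behaviour of credible intervals for the integral of the boundary. Reiß and Selk (2017) and Baldin and Reiß (2016) estimate functionals of boundaries with jumps. Härdle *et al.* (1995) give rates for the boundary itself when the density vanishes like a power.

For tomography with Gaussian noise, Monard *et al.* (2019) prove a Bernstein–von Mises theorem for linear functionals of the image. Goldenshluger and Spokoiny (2006) recover convex edges through their support functions, a parameterisation that we adopt. Afkham *et al.* (2024) prove posterior contraction for inclusions. Lee *et al.* (2025) obtain Gaussian limits for projections of non-Gaussian posteriors in linear regression, assuming weak mean-field interaction.

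None of these results covers our problem. The intensity has a square-root singularity along the unknown curve, and neighbouring parameters interact strongly through constraints imposed by the data.

### 1.2. *Convergence of the posterior distribution*

Theorem 1 shows that, for the chains we consider, the type of singularity affects the scale of the posterior of a functional but not its limiting shape. Local asymptotic normality is replaced by translation invariance and log-concavity. Together these force the posterior to mix along the curve, with no assumption of weak interaction.

Theorem 2 reduces emission tomography to such a chain, namely spline regression with Gamma(3/2) errors. Theorem 3 determines the minimax rate up to a logarithmic factor. To our knowledge all three results are new.

Section 2 describes the tomography problem and Section 3 the general model. Section 4 explains the geometry that links them. The general theorem is in Section 5 and its application in Section 6, followed by a discussion. The Appendix contains the proofs.

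## 2. Motivation

### 2.1. *Emission tomography with unknown support*

Fix $M\ge2$. Let $\mathcal H$ be the set of $C^2$ functions $h$ on the circle such that
$$1/M\le h\le M,\qquad 1/M\le \rho:=h+h''\le M. \tag{1}$$
Each is the support function of a convex body $G_h$ with radius of curvature $\rho$. The image is $c\,1_{G_h}$, where the concentration $c$ is a positive function on the disc of radius $M+1$.

Let $(s,\theta)$ denote the line at distance $s>0$ from the origin with normal angle $\theta\in[0,2\pi)$. We observe a Poisson process $N$ of lines with intensity $T\lambda_{h,c}(s,\theta)\,ds\,d\theta$. Here $\lambda_{h,c}=R(c1_{G_h})$, and $R$ is the Radon transform.

The functionals of interest are
$$\Psi_\chi(h)=\int\chi h\,d\theta,\qquad |G_h|=\tfrac12\int(h^2-h'^2)\,d\theta,$$
where $\chi$ is continuous and not identically zero. The choice $\chi=1$ gives the perimeter.

### 2.2. *Prior distributions*

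Let $B_1,\dots,B_K$ be the periodic B-splines of order $q$ on $K$ equal arcs, normalised to sum to one. For functions, $\|\cdot\|$ is the supremum norm. The true parameter is $(h_0,c_0)$.

**Assumption P.** Under the prior, $h$ and $c$ are independent.

1. The outline is $h=\sum_jb_jB_j$. The vector $b$ has density proportional to $e^{-U(b)}1\{h\in\mathcal H\}$, where $|U(b)-U(b')|\le MK\max_j|b_j-b'_j|$.
2. The law $\Pi_c$ of $c$ is supported on $\mathcal C=\{c:c\ge1/M,\ \|c\|_{C^{12}}\le M\}$. Also $c_0\in\mathcal C$, and $\Pi_c(\|c-c_0\|\le t)\ge\exp(-Mt^{-1/5})$ for small $t$.

Part 1 includes the uniform prior and, for large enough $M$, the log cosh prior of Green (1990) on neighbouring coefficients. Part 2 allows infinite-dimensional priors, such as smooth wavelet series with uniform coefficients whose support contains $c_0$.

## 3. Model formulation

### 3.1. *Chains of location experiments*

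Let $x\in\mathbb R^K$. Its coordinates, called *sites*, are indexed modulo $K$. Fix $q$ and put $x^{(j)}=(x_j,\dots,x_{j+q-1})$. In *cell* $j$ we observe
$$Y_j=\xi_j+x^{(j)},\qquad j=1,\dots,K. \tag{2}$$
Here "$+$" is a measurable action of $\mathbb R^q$ on the sample space of the cell, preserving a $\sigma$-finite measure. The $\xi_j$ are independent, with densities $p_j$ with respect to these measures. Cells may differ from one another and may depend on $K$. We abbreviate (2) to $Y=\xi+x$ and put $p=\prod_jp_j$.

**Example 1 (regression with one-sided errors).** Observe $s_i=h(\theta_i)-z_i$. The errors $z_i$ are independent Gamma variables with shape $\alpha\in[1,2)$ and unit scale, independent of the design. The curve is $h=n^{-1/\alpha}\sum_jx_jB_j$.

Divide each of the $K$ arcs into $J$ equal pieces. The design is independent between arcs and has between $n/M$ and $Mn$ points in every piece, where $n\ge M$. The observations over one arc form a cell, and $\mathbb R^q$ acts by adding a polynomial to the responses.

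### 3.2. *Bayesian formulation*

Under a flat prior, the posterior density in (2) is $\pi(x\mid Y)\propto p(Y-x)$. Let $Y$ be generated with $x=x_0$, and let $X$ be a draw from the posterior. The symbol $\mathbb E$ refers to their joint law. Put $\bar X=\mathbb E[X\mid Y]$.

## 4. Geometrical perspective

A line that enters a strictly convex body to depth $d$ cuts a chord of length of order $\sqrt d$. The following lemma makes this precise. Write $H^2(\lambda,\lambda')=\int(\sqrt\lambda-\sqrt{\lambda'})^2$. Constants $C$ never depend on $T$ or $K$.

**Lemma 1.** *Let $h,h_*\in\mathcal H$ and $\delta=h-h_*$. Let $c,c'$ take values in $[1/M,M]$, and write $z=h_*(\theta)-s$.*

*(a) With $d=h(\theta)-s$, we have $\lambda_{h,c}=d_+^{1/2}\Lambda_h(d,\theta)$, where $1/C\le\Lambda_h\le C$. Moreover,*
$$\int|\delta|^{3/2}\le CH^2(\lambda_{h,c},\lambda_{h_*,c'}).$$

*(b) If $\|\delta\|\le1/(2M)$, the line $(s,\theta)$ meets $G_h\triangle G_{h_*}$ in length at most $C\|\delta\|(|z|+\|\delta\|)^{-1/2}$. Hence $H^2(\lambda_{h,c},\lambda_{h_*,c})\le C\|\delta\|^{3/2}$. Lines with $z>D$ contribute at most $C\|\delta\|^2D^{-1/2}$ to this integral.*

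*(c) Suppose that $c$ and $\rho_*=h_*+h_*''$ have bounded Lipschitz constants. For small $d,d'\ge0$,*
$$|\Lambda_h(d,\theta)-\Lambda_{h_*}(d',\theta)|\le C\big(\|\delta\|_{C^2}+|\sqrt d-\sqrt{d'}|\big).$$
*Also $\Lambda_{h_*}(0,\theta)=A(\theta):=2\sqrt{2\rho_*(\theta)}\,c(\gamma_*(\theta))$, where $\gamma_*(\theta)$ is the boundary point of $G_{h_*}$ with normal angle $\theta$.*

Near the tangent lines, the data therefore resemble Example 1 with $\alpha=3/2$. Over one of the $K$ arcs, about $T\varepsilon^{3/2}/K$ photons have depth below $\varepsilon$. This suggests that each coefficient is determined to within $\varepsilon=(K/T)^{2/3}$, and an average of coefficients to within $\varepsilon/\sqrt K=K^{1/6}T^{-2/3}$.

## 5. Analogue of the Bernstein–von Mises theorem

### 5.1. *Assumptions on the likelihood*

The following conditions are required for all $j$ and $K$.

**Assumption L (log-concavity).** The map $t\mapsto p_j(y-t)$ is log-concave on $\mathbb R^q$ for every $y$.

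**Assumption M (moments).** There is a real statistic $\tilde x_j$ such that $\tilde x_j(y+t)=\tilde x_j(y)+t_1$ and $\mathbb E|\tilde x_j(\xi_j)|^4\le C$.

**Assumption C (continuity).** The total variation distance between the laws of $\xi_j+t$ and $\xi_j$ is at most $\omega(|t|)$. Here $\omega$ is a fixed non-decreasing function with $\omega(0+)=0$.

The last two conditions say that $x$ is measured in units of the accuracy attainable from one cell.

### 5.2. *The limit theorem*

**Theorem 1.** *Consider model (2) with a flat prior, under Assumptions L, M and C. Let $K\to\infty$, and let $a\in\mathbb R^K$ satisfy $\max_j|a_j|/|a|\to0$, where $|a|$ is the Euclidean norm. Put $\sigma^2=\mathbb E\operatorname{Var}(a^TX\mid Y)$. Then $\sigma\asymp|a|$,*
$$\big\|\mathcal L\big(a^T(X-\bar X)/\sigma\mid Y\big)-\mathcal N(0,1)\big\|_{TV}\to0\quad\text{in probability},$$
*and $a^T(\bar X-x_0)/\sigma\to\mathcal N(0,1)$ in distribution.*

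### 5.3. *Examples*

**Proposition 1.** *If $J$ is large enough, depending only on $q$, then Example 1 satisfies Assumptions L, M and C. All moments of $\tilde x_j(\xi_j)$ are bounded uniformly in $j$, $K$ and $n$.*

Assumption L cannot be omitted. The next example adapts the parity obstruction familiar from filtering theory (see Kaijser 1975).

**Example 2.** Let cell $j$ report $x_j+\zeta_j+u_j$, and also $x_{j+1}-x_j+u'_j$ modulo 2. The $\zeta_j$ are uniform on $\{\pm1/2\}$, the $u_j,u'_j$ are uniform on $[-0.1,0.1]$, and all are independent. Assumptions M and C hold.

The first observation leaves two short intervals for each $x_j$. The second forces the true interval to be chosen at every site or at none. The posterior is thus an equal mixture of two translates of one law, separated by the vector $2\zeta$. The posterior variance of $K^{-1/2}\sum x_j$ equals $K^{-1}(\sum\zeta_j)^2$ plus a term independent of $\zeta$. It remains random in the limit, and the conclusion of Theorem 1 fails.

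## 6. The Bernstein–von Mises theorem for emission tomography

### 6.1. *Approximation of the posterior distribution*

Let $\Pi_0(\cdot\mid N)$ be the posterior of $c$ under $\Pi_c$ when the true outline is known.

**Theorem 2.** *Let $h_0\in C^\beta$, with $\beta>20/3$, satisfy (1) with strict inequalities. Let $q\ge\beta+1$, and let Assumption P hold. Suppose that, as $T\to\infty$,*
$$TK^{-3\beta/2}\to0,\qquad K\le T^\kappa\ \text{ for some }\kappa<1/10. \tag{3}$$
*Let $\hat\Psi$ be the posterior median of $\Psi_\chi(h)$. There are deterministic $\sigma_T\asymp K^{1/6}T^{-2/3}$ such that*
$$\Big\|\mathcal L\Big(c,\ \frac{\Psi_\chi(h)-\hat\Psi}{\sigma_T}\ \Big|\ N\Big)-\Pi_0(\cdot\mid N)\otimes\mathcal N(0,1)\Big\|_{TV}\to0\quad\text{in probability},$$
*and $(\hat\Psi-\Psi_\chi(h_0))/\sigma_T\to\mathcal N(0,1)$ in distribution.*

**Corollary 1.** *Under the same conditions, take $\sigma_T$ for $\chi=h_0+h_0''$. The posterior of the area, centred at its median and divided by $\sigma_T$, converges weakly to $\mathcal N(0,1)$ in probability. Equal-tailed credible intervals for the area, and for each $\Psi_\chi$, have nominal limiting coverage.*

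### 6.2. *Optimal rates*

Let $\mathcal F_\beta$ consist of the pairs $(h,c)$ such that $h\in\mathcal H$, $\|h\|_{C^\beta}\le M$, $1/M\le c\le M$, and $c$ is $M$-Lipschitz.

**Theorem 3.** *Let $\beta\ge3$, and let $\Psi$ be $\Psi_\chi$ or the area. For large $T$,*
$$C^{-1}T^{-\frac{2\beta+1}{3\beta+2}}\le\inf_{\hat\Psi}\sup_{\mathcal F_\beta}\big\{\mathbb E(\hat\Psi-\Psi(h))^2\big\}^{1/2}\le CT^{-\frac{2\beta+1}{3\beta+2}}(\log T)^{1/6}.$$
*The lower bound holds even if $c=1$ is known.*

The minimax exponent equals $2/3-1/(9\beta+6)$. With $K$ near the lower end of (3), the posterior attains the exponent $2/3-1/(9\beta)$, which is slightly smaller.

### 6.3. *Practical implications*

Within this model, the size of an isolated region of uptake can be estimated at a rate polynomially faster than $T^{-1/2}$. Posterior quantiles give asymptotically valid intervals without any calculation of $\sigma_T$.

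Ignorance of the outline has no asymptotic effect on the posterior of $c$. For example, if $c$ has a regular finite-dimensional model, then $\Pi_0$ has the classical Gaussian limit at rate $T^{-1/2}$.

## 7. Discussion

As on a fixed grid, the posterior factorises and the zero counts produce a factor that contracts faster than $T^{-1/2}$. On a fixed grid that factor is exponential or Gamma, and its limit does not depend on the data. For functionals of an unknown outline it is Gaussian, with a random centre whose sampling law matches the posterior.

The assumptions of positive curvature, exact line data and zero background determine the singularity and hence the rate. The thresholds $20/3$, $12$ and $1/10$ come from our comparison with regression, and we do not claim that they are sharp. We have not identified the constant in $\sigma_T$. We also do not know whether some prior combines exact coverage with the minimax rate. Finally, the mixing argument separates an arc from its complement by a bounded number of sites, so surfaces would need another method.

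## APPENDIX A: PROOFS

We use the following facts about log-concave measures (Prékopa 1973; Borell 1974; Cule and Samworth 2010, Proposition 2).

- Marginals are log-concave, and $\mu((1-t)A+tB)\ge\mu(A)^{1-t}\mu(B)^t$ for $0\le t\le1$.
- Weak convergence of log-concave densities to a density implies convergence in $L^1$.
- In fixed dimension, the centred log-concave densities with covariance eigenvalues in $[\eta,1/\eta]$ form a compact subset of $L^1$.

For splines $\delta$ (Schumaker 2007), $\|\delta\|$ is comparable to the largest absolute coefficient. Also $\|\delta^{(k)}\|\le CK^k\|\delta\|$ and $\|\delta\|^{3/2}\le CK\int|\delta|^{3/2}$. Under the conditions of Theorem 2 there is a spline $h_*$ with $\|h_*-h_0\|_{C^k}\le CK^{k-\beta}$ for $k\le3$.

### A.1. Proofs, Section 4

**Proof of Lemma 1.** Take coordinates at the boundary point with normal angle $\theta$. The boundary point with normal angle $\theta+v$ has depth and tangential coordinate
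$$d(v)=\int_0^v\rho(\theta+t)\sin t\,dt,\qquad y(v)=\int_0^v\rho(\theta+t)\cos t\,dt.$$

(a) By (1), the chord length is of order $\sqrt d$ for small $d$. It is concave in $d$, bounded, and at least $2/M$ at $s=0$. This gives the bounds on $\Lambda_h$. For $s$ between $h(\theta)$ and $h_*(\theta)$, one of the two intensities vanishes. Integrating the other over these lines gives the Hellinger bound.

(b) Put $e=\|\delta\|$. Both bodies lie between $G_{h_*-e}$ and $G_{h_*+e}$. For $z\le2e$, the chord of the larger body has length at most $C\sqrt e$, and it is empty if $z<-e$.

Suppose $z>2e$ and $|t|\le e$. The line crosses the boundary of $G_{h_*+t}$ at angles $v$ with $|v|\ge\sqrt z/C$. Since $s>0$, we also have $\pi-|v|\ge1/C$. As $t$ varies, each endpoint of the chord moves at speed $1/|\sin v|\le C/\sqrt z$. This proves the length bound. The Hellinger bounds follow by integrating $Ce^2z^{-3/2}$ over $z>e$ or $z>D$, and $C\sqrt e$ over $|z|\le e$.

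(c) For small $v$, write $y(v)=vP_h(v)$ and $d(v)=v^2Q_h(v)^2$. Substitute $t=vu$ in the two integrals. This shows that $P_{h_*}$ and $Q_{h_*}$ are Lipschitz and bounded below, and that $P_h$ and $Q_h$ differ from them by $O(\|\delta\|_{C^2})$.

The endpoint angles of the two chords therefore differ by $O(\|\delta\|_{C^2}+|\sqrt d-\sqrt{d'}|)$. So do the ratios $|y|/\sqrt d=P/Q$, the endpoints themselves, and the averages of $c$ over the chords. Finally, $P(0)/Q(0)=\sqrt{2\rho(\theta)}$. □

### A.2. Proofs, Section 5

The first assertion of the next lemma is the classical pivotal property of location models (Pitman 1939).

**Lemma 2.** *The posterior is almost surely proper, and $\Xi=Y-X$ has the same law as $\xi$. Moreover:*

*(i) For every $\sigma$-field $\mathcal G\supset\sigma(Y)$, $\ \mathbb E|a^T(X-\mathbb E[X\mid\mathcal G])|^4\le C|a|^4$.*

*(ii) For a set $S$ of sites, $\operatorname{Cov}(X_S\mid Y,X_{S^c})$ is a function of those $\Xi_j$ whose cells meet $S$.*

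*(iii) The expected total variation distance between the posterior and its translate by $t$ in one coordinate is at most $q\,\omega(|t|)$.*

**Proof.** Put $m(y)=\int p(y-x)\,dx$. This function is invariant under the action. By equivariance of $\tilde x=(\tilde x_j)$, its integral over $\{y:\tilde x(y)\in Q\}$ equals 1 for every unit cube $Q$. Thus $m<\infty$ almost everywhere. The probability $P_x(m(Y)=0)$ does not depend on $x$ and has integral zero in $x$, so it vanishes.

For $F\ge0$, the substitution $z=y-x$ gives
$$\mathbb EF(\Xi)=\int F(z)p(z)\,\frac{\int p(z+x-x_0)\,dx}{m(z)}\,dz=\mathbb EF(\xi).$$

For (i), centre each $\tilde x_j(\xi_j)$. Then $\sum_ja_j(\tilde x_j(Y_j)-X_j)=\sum_ja_j\tilde x_j(\Xi_j)$ is a sum of independent centred variables, with fourth moment at most $C|a|^4$. Subtract its conditional expectation given $\mathcal G$.

For (ii), the conditional density of $X_S$ is a translate of the density proportional to $t\mapsto p(\Xi-t)$, $t\in\mathbb R^S$. Factors from the other cells cancel on normalisation.

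For (iii), the expected distance equals $\mathbb E\{1-p(\Xi-te_j)/p(\Xi)\}_+$. This is the distance between the laws of $\xi$ and $\xi+te_j$, which differ in only $q$ cells. □

**Lemma 3.** *Fix $k$ and $\eta>0$. Let $(U_n,V_n)$ be log-concave on $\mathbb R^k\times\mathbb R^k$, with covariance eigenvalues in $[\eta,1/\eta]$. If $|f_n|,|g_n|\le1$ and $\mathbb E(f_n(U_n)-g_n(V_n))^2\to0$, then $\operatorname{Var}f_n(U_n)\to0$.*

**Proof.** After centring and passing to a subsequence, the densities converge in $L^1$ to a log-concave density. Let $O$ be the interior of its support. The limit density is locally bounded below on $O$.

On every closed box $B\times B'\subset O$, it follows that $f_n(u)-g_n(v)\to0$ in $L^2$ for Lebesgue measure. Averaging over $v$ shows that $f_n$ is within $o(1)$ of a constant in $L^2(B)$. The constants belonging to overlapping boxes differ by $o(1)$. Since $O$ is connected, one sequence of constants serves for all boxes. Exhaust $O$ by compact sets and use $|f_n|\le1$. □

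For an arc $I$ of sites, let $I^k$ be $I$ extended by $k$ sites at each end.

**Lemma 4 (mixing).** *There are numbers $\psi(k)\to0$, independent of $K$, with the following property. If $|I|+2k+2q\le K$ and $F=F(Y,X_I)$ satisfies $|F|\le1$, then*
$$\mathbb E\big(\mathbb E[F\mid Y,X_{(I^k)^c}]-\mathbb E[F\mid Y]\big)^2\le\psi(k).$$

**Proof.** The sequence $F_i=\mathbb E[F\mid Y,X_{(I^{iq})^c}]$ is a reverse martingale, so its increments are orthogonal. Hence some $i<\lfloor k/q\rfloor$ satisfies
$$\mathbb E(F_i-F_{i+1})^2\le1/\lfloor k/q\rfloor. \tag{4}$$
Each cell involves $q$ consecutive sites. Therefore $F_i$ depends on $X$ only through the $2q$ sites of $S_i=I^{(i+1)q}\setminus I^{iq}$. Similarly, $F_{i+1}$ depends only on the disjoint set $S_{i+1}$.

Given $Y$, the vector $(X_{S_i},X_{S_{i+1}})$ is log-concave in dimension $4q$. By Lemma 2(i), its largest covariance eigenvalue exceeds $1/\eta$ with probability at most $C\eta$.

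Suppose that its variance in some unit direction is below $\eta$. One coordinate of that direction has modulus at least $(4q)^{-1/2}$. By Chebyshev's inequality, a shift by $8\sqrt{q\eta}$ in this coordinate moves the posterior by at least $1/2$ in total variation. By Lemma 2(iii), this event has probability at most $8q^2\omega(8\sqrt{q\eta})$.

Outside these two events, apply Lemma 3 conditionally on $Y$, using (4) and Markov's inequality. Let $k\to\infty$ and then $\eta\to0$. We obtain $\mathbb E\operatorname{Var}(F_i\mid Y)\to0$, uniformly in $K$, $I$ and $F$. Since $iq\le k$, Jensen's inequality completes the proof. □

**Proof of Theorem 1.** Normalise so that $|a|=1$, and put $W=a^T(X-\bar X)$. Lemma 2(i) gives $\sigma\le C$.

We next bound $\sigma$ below. The distance in Lemma 2(iii) is the average of the corresponding distances for the conditional laws of that coordinate given all the others. Chebyshev's inequality then gives $\mathbb E\operatorname{Var}(X_j\mid Y,X_{\{j\}^c})\ge1/C$.

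Partition the sites into at most $2q$ classes so that no cell meets a class twice. One class carries at least $1/(2q)$ of $|a|^2$. Its coordinates are independent given $Y$ and the other coordinates. Thus $\sigma\ge1/C$.

For the limit we use Bernstein's blocking method. Fix $L\ge2$ and split the sites into $L$ arcs, each carrying $1/L+o(1)$ of $|a|^2$. Let $k\to\infty$ so slowly that $k\max_ja_j^2\to0$. Remove $k+q$ sites from both ends of each arc, leaving arcs $I_1,\dots,I_L$. Put
$$W_l=\sum_{j\in I_l}a_j(X_j-\bar X_j),\qquad \mathcal G=\sigma\Big(Y,\ X_j:j\notin\bigcup_lI_l^k\Big).$$
By Lemma 2(i), $W-\sum_lW_l\to0$ in $L^2$.

No cell meets two of the sets $I_l^k$. Hence the $W_l$ are independent given $\mathcal G$, and $W_l$ has the same conditional law given $\mathcal G$ as given $(Y,X_{(I_l^k)^c})$. We have $\mathbb E[W_l\mid Y]=0$, and the fourth moments are bounded. Lemma 4, applied after truncation, therefore gives $\mathbb E[W_l\mid\mathcal G]\to0$ in $L^2$. With $W'_l=W_l-\mathbb E[W_l\mid\mathcal G]$, we conclude that
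$$W-\sum_lW'_l\to0\quad\text{in }L^2. \tag{5}$$

The variances $v_l=\operatorname{Var}(W_l\mid\mathcal G)$ are independent by Lemma 2(ii), and $\mathbb Ev_l^2\le C/L^2$ by Lemma 2(i). So $\sum v_l$ has variance at most $C/L$. By (5), its mean is $\sigma^2+o(1)$. Lyapunov's estimate gives
$$\mathbb E\Big|\mathbb E\big[e^{it\sum W'_l}\mid\mathcal G\big]-e^{-t^2\sum v_l/2}\Big|\le C|t|^3\sum_l\mathbb E|W'_l|^3\le C|t|^3L^{-1/2}.$$
Take conditional expectations given $Y$. Let $K\to\infty$ and then $L\to\infty$. This yields
$$\mathbb E\big|\mathbb E[e^{itW}\mid Y]-e^{-t^2\sigma^2/2}\big|\to0,$$
locally uniformly in $t$. The posterior law of $W/\sigma$ thus converges weakly in probability to $\mathcal N(0,1)$. It is log-concave, so the convergence also holds in total variation.

Finally, the posterior mean is equivariant. Thus $a^T(\bar X-x_0)$ is the same function of $\xi$ as $-W$ is of $\Xi$. By Lemma 2 the two have the same law. □

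**Proof of Proposition 1.** Gamma densities with $\alpha\ge1$ are log-concave, which gives L. For $1\le\alpha<2$, the squared Hellinger distance between such a density and its translate by $u$ is at most $C|u|^\alpha$. Summing over the design points of a cell gives C.

For M we use the local polynomial envelope estimator of Jirak *et al.* (2014). Rescale the arc to $[0,1]$. Minimise $\int P$ over polynomials of degree less than $q$ with $P(\theta_i)\ge s_i$ for all $i$. Let $Z$ be the largest, over the $J$ pieces, of the smallest error in a piece.

Let $E$ be the difference between a feasible polynomial and the true one. Markov's polynomial inequality gives $E\ge-Z-C\|E\|/J$ on $[0,1]$. If also $\int E\le0$, then
$$\|E\|\le C\int|E|\le CZ+C\|E\|/J.$$
For large $J$, this gives $\|E\|\le CZ$. The minimisers therefore form a non-empty compact set. Take the lexicographically smallest coefficient vector in that set. This choice is equivariant, and its first coordinate satisfies $|\tilde x_j(\xi_j)|\le Cn^{1/\alpha}Z$. The moment bounds follow from $P(Z>z)\le J\exp\{-n\min(z^\alpha,z)/C\}$. □

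### A.3. Proofs, Section 6.1

**Proof of Theorem 2.** We may increase $\kappa$ so that $1/11\le\kappa<1/10$. Let $h_*$ be the spline approximant of $h_0$, and put $\lambda_*=\lambda_{h_*,c_0}$.

By Lemma 1(b) and (3), the laws of $N$ under $h_0$ and $h_*$ merge in total variation. Also $\Psi_\chi(h_*)-\Psi_\chi(h_0)=o(T^{-2/3})$. We may therefore assume that the data come from $(h_*,c_0)$.

Write $\delta=h-h_*$, and let $L(\delta,c)$ be the likelihood ratio against $(h_*,c_0)$. Let $z_i=h_*(\theta_i)-s_i$ be the depths of the observed lines.

*Step 1: preliminary localisation.* We follow the testing method of Ghosal *et al.* (2000). Put $t=T^{(\kappa-1)/2}$. Consider the parameters for which $\|c-c_0\|\le t$ and all coefficients of $\delta$ lie in $[0,T^{-3}]$. By Assumption P, they have prior mass at least $\exp(-CT^\kappa\log T)$.

For these parameters $L(\delta,c)\ge L(0,c)/2$, since $G_h\supset G_{h_*}$. Moreover, $\log L(0,c)$ has mean and variance $O(Tt^2)$. The inequalities of Jensen and Chebyshev show that $\int L\,d\Pi\ge\exp(-CT^\kappa\log T)$ with probability tending to one.

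Cover the parameter set by pieces of diameter $1/T$ in $h$ and $t$ in $c$. The metric entropy of $\mathcal C$ is $O(t^{-1/6})$, so $\exp(CT^\kappa\log T)$ pieces suffice. For a piece containing $(h_1,c_1)$, put $\lambda^+=\lambda_{h_1+1/T,\,c_1}$. Every intensity $\lambda$ from that piece satisfies
$$\int(\lambda-\lambda^+)^2/\lambda^+\le C(t^2+1/T).$$
Indeed, changing $c$ alters the intensity by at most $Ct\lambda^+$. Changing $h$ alters it by a function that is bounded by $\lambda^+$ and has integral $O(1/T)$.

The likelihood ratio test of $\lambda_*$ against $\lambda^+$ has both errors at most $\exp\{-TH^2(\lambda_*,\lambda^+)/2\}$. By the Cauchy–Schwarz inequality, its error under $\lambda$ is at most $\exp\{-TH^2(\lambda_*,\lambda^+)/4+CT^\kappa\}$. Combine these tests with the lower bound on $\int L\,d\Pi$. The posterior then concentrates on the set where
$$H^2(\lambda_{h,c},\lambda_*)\le CT^{\kappa-1}\log T=o(T^{-9/10}).$$
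On this set, Lemma 1(a) gives $\|\delta\|^{3/2}\le KT^{-9/10}$, so $\|\delta\|\le T^{-1/2}$.

To bound $c-c_0$, recall that $\|Rf\|_2^2$ is a constant multiple of $\int|\hat f(\zeta)|^2|\zeta|^{-1}d\zeta$. Also $\|\lambda_{h,c}-\lambda_*\|_2\le CT^{-9/20}$, because the intensities are bounded. Put $\tau=T^{-1/30}$. Let $w=\tau^{-2}w_0((\cdot-y)/\tau)$ be a smooth test function supported inside both bodies. By Fourier duality,
$$\Big|\int(c-c_0)w\Big|\le CT^{-9/20}\tau^{-3/2}=CT^{-2/5}.$$

Take for $w_0$ a fixed non-negative bump multiplied by each monomial of degree below 12. Since $\tau^{12}=T^{-2/5}$, this bounds the Taylor polynomial of $c-c_0$ at $y$. It gives $|c-c_0|\le CT^{-2/5}$ within any fixed multiple of $\tau$ from $y$.

Hence the posterior concentrates on $\{\|\delta\|\le T^{-1/2}\}\times\mathcal C_T$. Here $\mathcal C_T$ is the set of $c$ with $|c-c_0|\le CT^{-2/5}$ on the $\tau$-neighbourhood of $G_{h_0}$. The same argument with the outline fixed gives $\Pi_0(\mathcal C_T\mid N)\to1$. For $\|\delta\|\le T^{-1/2}$, the constraints (1) hold automatically, and the prior density of $\delta$ is constant up to a factor $1+o(1)$.

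*Step 2: factorisation.* The quantity $\lambda_{h,c}/\lambda_{h,c_0}-1$ is a weighted average of $(c-c_0)/c_0$ over a chord. Let $c\in\mathcal C_T$. By Lemma 1(a) and (b), replacing $h$ by $h_*$ changes this average by at most $CT^{-2/5}\|\delta\|/z$. Also $\mathbb E\sum_iz_i^{-1}=O(T)$.

The corresponding mixed difference of the integrated intensities is
$$\pi T\int(c-c_0)(1_{G_h}-1_{G_{h_*}})=O(T^{3/5}\|\delta\|).$$
Therefore, uniformly on the set found in Step 1,
$$L(\delta,c)=L(\delta,c_0)\,L(0,c)\exp\{O_P(T^{3/5}\|\delta\|)\}. \tag{6}$$
Both sides vanish if an observed line misses $G_h$.

This argument does not require $\delta$ to be a spline. Taking $\delta=h_0-h_*$ shows that the law proportional to $1_{\mathcal C_T}L(0,c)\Pi_c(dc)$ merges with $\Pi_0(\cdot\mid N)$ in total variation.

*Step 3: comparison with regression.* Let $N'$ be a Poisson process with intensity $TA(\theta)g(h(\theta)-s)$ for $s\in\mathbb R$. Here $g(d)=d_+^{1/2}e^{-d}$, and $A$ is computed from $(h_*,c_0)$. We generate $N'$ with $h=h_*$.

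This is regression with Gamma(3/2) errors and an ancillary Poisson design. With probability tending to one, the design satisfies the count condition of Example 1, with $n=T/K$ and a larger constant $M$. Conditioning on that event preserves independence between arcs.

Let $\Pi'$ be the flat-prior posterior of $\delta$ given $N'$. Put $\varepsilon=(K/T)^{2/3}$. The functional $\Psi_\chi$ has coefficients $a_j=\varepsilon\int\chi B_j$, so $|a|\asymp\varepsilon K^{-1/2}$ and $\max|a_j|=O(\varepsilon/K)$. By Proposition 1, the conclusions of Theorem 1 hold for $\Psi_\chi$ under $\Pi'$, with a deterministic $\sigma_T\asymp K^{1/6}T^{-2/3}$.

Define $\eta>0$ by $2\eta=1/15-2\kappa/3$. Put $r=T^{-3/5-\eta}$ and $\mathcal B=\{\|\delta\|\le r\}$, so that $r/\varepsilon\ge T^\eta$. By Lemma 2 and Proposition 1, each coefficient of $\delta/\varepsilon$ under $\Pi'$ has bounded unconditional moments of all orders. A union bound gives
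$$\Pi'(\mathcal B)\to1\quad\text{in probability}. \tag{7}$$

Put $D=T^{-2/5}/\log T$. Call a line *shallow* if $z\le D$ and *deep* otherwise. Factor the two likelihood ratios accordingly:
$$L(\delta,c_0)=L_s(\delta)L_d(\delta),\qquad L'(\delta)=L'_s(\delta)L'_d(\delta).$$

By Lemma 1(c), the squared Hellinger distance between the shallow parts of $N$ and $N'$ is $O(TD^{5/2})=o(1)$. Couple these parts so that they agree with probability tending to one. Take the deep parts to be independent of each other and of the shallow parts.

Suppose the shallow parts agree. The singular factors $(z_i+\delta(\theta_i))_+^{1/2}$ are then common to $L_s$ and $L'_s$. By Lemma 1(c), the remaining logarithmic terms for line $i$ differ by at most $C\|\delta\|(K^2+z_i^{-1/2})$. The integrated intensity terms differ by
$$T\int\Big\{\int_0^D\sqrt u\,(\Lambda_h-\Lambda_{h_*})\,du+\int_D^{D+\delta(\theta)}\sqrt u\,(\Lambda_h-Ae^{-u})\,du\Big\}d\theta.$$
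This is $O\{(TD^{3/2}K^2+TD)\|\delta\|\}$. The expected number of shallow lines is $O(TD^{3/2})$, and the expected sum of their $z_i^{-1/2}$ is $O(TD)$. Since $K^2\le T^{1/5}$,
$$L_s(\delta)=L'_s(\delta)\exp\{O_P(T^{3/5}\|\delta\|)\} \tag{8}$$
uniformly for $\|\delta\|\le T^{-1/2}$.

In this range, $L_d$ and $L'_d$ have expectation one. The deep squared Hellinger distances are at most $CT\|\delta\|^2D^{-1/2}$. This follows from Lemma 1(b) for $N$, and by differentiating $\sqrt g$ for $N'$. Consequently
$$\sup_{\delta\in7\mathcal B}\big\{\mathbb E|L_d(\delta)-1|+\mathbb E|L'_d(\delta)-1|\big\}\to0. \tag{9}$$

*Step 4: tails and conclusion.* Let $\mu$ be the probability measure proportional to $L'_s(\delta)\,d\delta$ on $\{\|\delta\|\le T^{-1/2}\}$. It is log-concave, because $g$ is log-concave and $u\mapsto\int_0^{D+u}g$ is convex in this range. It is independent of the deep data.

By (9) and Fubini's theorem, $\mu(\cdot\mid7\mathcal B)$ and $\Pi'(\cdot\mid7\mathcal B)$ merge in total variation. By (7), it follows that
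$$\varrho:=\mu(7\mathcal B\setminus\mathcal B)/\mu(\mathcal B)\to0\quad\text{in probability}.$$

We now use Borell's dilation argument. For $u\ge3$, let $A_u=\{ur\le\|\delta\|\le2ur\}$. Then $(1-3/u)\mathcal B+(3/u)A_u\subset7\mathcal B\setminus\mathcal B$. Log-concavity gives $\mu(A_u)\le\varrho^{u/3}$. Summing over $u=3,6,12,\dots$ yields
$$\int_{(3\mathcal B)^c}e^{\|\delta\|/r}\,d\mu\to0\quad\text{in probability}. \tag{10}$$
In particular, $\|\mu-\Pi'\|_{TV}\to0$ in probability.

By (6) and (8), the localised posterior is proportional to
$$L_d(\delta)\,e^{E(\delta,c)}\ \mu(d\delta)\ 1_{\mathcal C_T}L(0,c)\Pi_c(dc),\qquad |E(\delta,c)|\le o_P(1)(1+\|\delta\|/r).$$
Use (9) on $3\mathcal B$. Outside $3\mathcal B$, use (10) and $\mathbb EL_d=1$, conditionally on the shallow data. These give
$$\int\sup_{c\in\mathcal C_T}\big|L_d(\delta)e^{E(\delta,c)}-1\big|\,d\mu\to0\quad\text{in probability}.$$

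The full posterior therefore merges with $\Pi'\otimes\Pi_0(\cdot\mid N)$ in total variation. Apply the conclusions of Theorem 1 for $\Pi'$. They also show that $\hat\Psi$ differs from the $\Pi'$-mean of $\Psi_\chi$ by $o_P(\sigma_T)$. Both assertions follow. □

**Proof of Corollary 1.** With $\chi=h_0+h_0''$, we have
$$|G_h|-|G_{h_0}|=\Psi_\chi(h-h_0)+O(\|h-h_0\|_{C^1}^2).$$
The posterior concentrates on $\mathcal B$. There the remainder is $O(K^2r^2)=o(T^{-1})$, which is $o(\sigma_T)$. The claims now follow from Theorem 2 and convergence of the posterior quantiles. □

### A.4. Proof of Theorem 3

*Upper bound.* Split $N$ by thinning into two independent processes, each with exposure $T/2$. Put $K=\lceil(T/\log T)^{2/(3\beta+2)}\rceil$.

Call a function *admissible* if no point $(s_i,\theta_i)$ of the first process lies above it, and each of the $K$ arcs has a point within $C_1K^{-\beta}$ below it. By Lemma 1(a), the true $h$ is admissible with probability $1-O(T^{-2})$ when $C_1$ is large.

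Choose an admissible $\tilde h$ from the class. Each arc then contains a point where $|h-\tilde h|\le C_1K^{-\beta}$. The interpolation inequality $\|(h-\tilde h)'\|\le C\|h-\tilde h\|^{1-1/\beta}$ yields
$$\|h-\tilde h\|\le\varepsilon:=C_2K^{-\beta}.$$

Next estimate the Lipschitz function $A$ of Lemma 1(c). On arcs of length about $T^{-1/6}$, count the points of the first process within $T^{-1/3}$ below $\tilde h$. Normalise these counts and clip them to the possible range of $A$, obtaining $\tilde A$. Each count has mean of order $T^{1/3}$. By Lemma 1(c) and Bernstein's inequality, $\|\tilde A-A\|\le CT^{-1/6}\log T$ with probability $1-O(T^{-2})$.

Let $F$ be smooth, with $F(y)=0$ for $y\le-2$ and $F(y)=y$ for $|y|\le1$. Define
$$k(u)=\frac2\pi\,1\{u\le1\}\int_{-\infty}^uF''(y)(u-y)^{-1/2}\,dy.$$
This function is bounded and supported in $[-2,1]$. By the beta integral,
$$\int k(u)(y-u)_+^{1/2}\,du=y\qquad(|y|\le1).$$
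Summing over the second process, put
$$\hat\Psi=\Psi_\chi(\tilde h)+\frac2{T\sqrt\varepsilon}\sum_i\frac{\chi(\theta_i)}{\tilde A(\theta_i)}\,k\Big(\frac{s_i-\tilde h(\theta_i)}\varepsilon\Big).$$

Condition on the first process, on the event that the preceding bounds hold. By Lemma 1(a), the variance is at most $C\sqrt\varepsilon/T\asymp\varepsilon^2/(K\log T)$. By Lemma 1(c) and the identity for $k$, the bias is $O\{\varepsilon(T^{-1/6}\log T+\sqrt\varepsilon)\}$. Its square is of smaller order than the variance bound. Truncating $\hat\Psi$ to the range of $\Psi$ makes the exceptional event negligible. This gives the stated bound.

For the area, take $\chi=\tilde h+\tilde h''$ and replace the first term of $\hat\Psi$ by $|G_{\tilde h}|$. The additional error is $O(K^2\varepsilon^2)=O(\varepsilon/K)$.

*Lower bound.* We use a finite-difference score, as in Bobrovsky and Zakai (1976), with many test points. Put $K=\lceil T^{2/(3\beta+2)}\rceil$ and $\varepsilon=K^{-\beta}/C$, with $C$ large.

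Let $\phi_1,\dots,\phi_K$ be disjointly supported translates of a smooth non-negative bump with height one and width of order $1/K$. For $\Psi_\chi$, place them in an arc on which $\chi$ is bounded away from zero. For $w\in\{0,1\}^K$, put $h_w=1+\varepsilon\sum w_j\phi_j$ and $c=1$. These parameters belong to $\mathcal F_\beta$.

The body $G_{h_w}$ is the unit disc together with disjoint caps $E_j$, one for each $j$ with $w_j=1$. Each cap has area of order $\varepsilon/K$. Write $\lambda_w$ for the corresponding intensity.

If $w_j=1$, the law $P_{w-e_j}$ has a density $\ell_j$ with respect to $P_w$. If also $w_i=1$, then
$$\mathbb E_w\ell_i\ell_j=e^{\sigma_{ij}},\qquad \sigma_{ij}=T\int\frac{R1_{E_i}\,R1_{E_j}}{\lambda_w}\ge0.$$
Consider a line through a point of a cap, at angle $v\in[-\pi/2,\pi/2]$ to the tangential direction of the disc. By Lemma 1, $(\lambda_w-\lambda_0)/\lambda_w\le C\min(1,\varepsilon/v^2)$ on this line. Fubini's theorem gives
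$$\sum_{i:w_i=1}\sigma_{ij}\le CT|E_j|\int\min(1,\varepsilon/v^2)\,dv\le CT\varepsilon^{3/2}/K\le C.$$
Thus $S=\sum_jw_j(\ell_j-1)$ satisfies $\mathbb E_wS=0$ and $\mathbb E_wS^2\le CK$.

Now draw $w$ uniformly and put $V=\sum_j(2w_j-1)$. For any estimator with finite risk, a change of measure gives $\mathbb E[\hat\Psi S]=-\mathbb E[\hat\Psi V]$. Each bump changes $\Psi$ by an amount of order $\varepsilon/K$, always with the same sign. Hence
$$\big|\mathbb E[(\hat\Psi-\Psi(h_w))(S+V)]\big|=\big|\mathbb E[\Psi(h_w)V]\big|\ge\varepsilon/C.$$
Since $\mathbb E(S+V)^2\le CK$, the root mean squared error is at least $\varepsilon/(C\sqrt K)\asymp T^{-(2\beta+1)/(3\beta+2)}$. □
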